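\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tan}{Tan}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Stochastic Amplitude Flow generically finds local minimizers, at a nearly optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

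\begin{document}
\maketitle

\begin{abstract}
We study Stochastic Amplitude Flow (SAF) for phase retrieval with an arbitrary measurement matrix. The known guarantee bounds the smallest of the first $T$ gradients by roughly $T^{-1/4}$. We prove that, for almost all measurements and starting points, the iterates converge almost surely to a local minimizer of the nonsmooth loss. With suitable step sizes, the gradient at the last iterate is $O(T^{-1/2}\log T)$, and the exponent $1/2$ is optimal. For cyclic or reshuffled sampling the rate becomes $O(T^{-1}\log T)$. Without any restriction on the measurements or the starting point, we improve the exponent of the known guarantee from $1/4$ to $1/3$, which is sharp for constant step sizes. The results apply to the relaxed Kaczmarz method and to Ptychographic Iterative Engine.
\end{abstract}

\section{Introduction}

In ptychography, a localized beam scans a specimen, and a detector records the intensity of the diffracted wave at each position. Reconstructing the specimen is a phase retrieval problem: one seeks $x\in\CC^d$ given
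\[
y_j=|(Ax)_j|^2+n_j,\qquad j=1,\dots,m,
\]
where $A\in\CC^{m\times d}$ is known and $n$ is noise. Amplitude Flow \cite{Xu} approaches it by gradient descent for
\begin{equation}\label{eq:loss0}
\cL_0(z)=\sum_{j=1}^m\big(|(Az)_j|-\sqrt{y_j}\big)^2 .
\end{equation}
For large data sets one uses only a few blocks of measurements per step. This gives Stochastic Amplitude Flow (SAF), which includes the Kaczmarz method \cite{Wei} and Ptychographic Iterative Engine (PIE) \cite{RF,MR}.

For random $A$ and a good initial guess, such methods converge linearly \cite{WGC,TV}. For arbitrary $A$, which is the relevant case in ptychography, SAF was analyzed by Melnyk \cite{Mel}. With a constant step size, $O(\gamma^{-4})$ iterations bring the smallest expected gradient norm below $\gamma$ \cite[Theorem 3.3]{Mel}. With nonsummable, square summable, decreasing step sizes $\mu_t$, one has almost surely \cite[Theorem 3.7]{Mel}
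\begin{equation}\label{eq:old}
\min_{t<T}\norm{\nabla\cL_0(z^t)}=o(S_T^{-1/2}),\qquad S_T:=\sum_{t<T}\mu_t .
\end{equation}
Here $S_T^{-1/2}$ always decays more slowly than $T^{-1/4}$. These results, and their extension to blind ptychography \cite{Mel2}, do not address whether the iterates converge or what kind of point they approach.

More is known for losses with Lipschitz gradients. The {\L}ojasiewicz inequality gives convergence of the iterates, at rates that depend on its usually unknown exponent \cite{Tad,DK,QMM,LMQ}. Fast local rates hold if the minimizers are assumed to form a nondegenerate manifold \cite{FGJ}. Strict saddles are avoided from almost every starting point \cite{Lee,QMMZ}.

The gradient of \eqref{eq:loss0}, however, is discontinuous. For nonsmooth losses, accumulation points are known to be Clarke critical \cite{DDKL}, a notion that includes local maximizers. Convergence to local minimizers is known for generic linear perturbations of subdifferentially regular losses, provided that the noise excites all directions \cite{BHS,DDJ}. The loss \eqref{eq:loss0} is not subdifferentially regular, and the sampling noise of SAF may be degenerate. Moreover, the general statement is false without regularity \cite{Li,LH}. The method in \cite{AJPT} admits losses like \eqref{eq:loss0}, but uses growing batches and a line search.

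Our contribution rests on two facts about the amplitude loss, both valid for every $A$. First, the steps of SAF expand volume near the points of nondifferentiability. Hence almost no trajectory converges to such a point, whether the blocks are drawn independently, cyclically or by reshuffling. Second, for almost every $y$, all other critical points are nondegenerate in the sense of Morse and Bott. This holds even if $A$ does not permit unique recovery. Together, these facts give our main result, Theorem~\ref{thm:main}: SAF converges to a local minimizer, and its last iterate attains the optimal rate up to a logarithm. We also improve the rates of \cite{Mel} for all $y$, and show that exceptional measurements can indeed slow the algorithm down.

Section~\ref{sec:AF} describes the loss and its critical points. Section~\ref{sec:SAF} states the results for SAF and specializes them to the Kaczmarz method and PIE. The proofs are collected in Section~\ref{sec:proofs}.

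\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and use $\norm{\cdot}$ for the Euclidean and spectral norms. We identify $\CC^d$ with $\RR^{2d}$, with inner product $(u,v)=\RE(v^*u)$. Derivatives, determinants and dimensions are understood in the real sense. The tangent space of a manifold $\cC$ at $z$ is $\Tan_z\cC$. Entrywise products and quotients are $u\circ v$ and $u/v$. ``Almost every'' refers to Lebesgue measure, and ``almost surely'' (a.s.) to the sampled indices. We write $f\asymp g$ if $cg\le f\le Cg$ for positive constants $c,C$, whose values may change from line to line. Constants in almost sure rates may depend on the problem and on the trajectory.

\section{Amplitude Flow}\label{sec:AF}

Let $a_j^*$ be the rows of $A$. We assume that they are nonzero, since zero rows only add a constant to the loss. Fix $y\in[0,\infty)^m$ and a smoothing parameter $\varepsilon\ge0$, and put
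\[
b_j=\sqrt{y_j+\varepsilon},\qquad \rho_j(z)=\sqrt{|a_j^*z|^2+\varepsilon},\qquad u_j(z)=a_j^*z/\rho_j(z),
\]
with $0/0=0$. The loss $\cL=\cL_\varepsilon$ and its generalized Wirtinger gradient are
\[
\cL(z)=\sum_{j\in[m]}(\rho_j(z)-b_j)^2,\qquad
\nabla\cL(z)=\sum_{j\in[m]}\big(a_j^*z-b_ju_j(z)\big)a_j .
\]
The function $\rho_j$ is convex and has the subgradient $u_j(z)a_j$ at $z$. Thus $\cL$ is $\norm{Az}^2$ minus a convex function, which gives the descent lemma of \cite{Xu,Mel},
\begin{equation}\label{eq:descent}
\cL(z+v)\le\cL(z)+2(\nabla\cL(z),v)+\norm A^2\norm v^2,\qquad z,v\in\CC^d .
\end{equation}
Every summand of $\cL$ is real analytic on the open set of full measure
\[
\cD=\{z:\ \rho_j(z)>0\text{ for all $j$ with }b_j>0\}.
\]
On $\cD$, the vector $\nabla\cL$ is half of the real gradient, and its derivative $H(z)$ is half of the real Hessian.

Critical points are not isolated, because $\cL$ is invariant under a global phase. We call a critical point $z\in\cD$ \emph{nondegenerate} if it lies on a smooth manifold $\cC$ of critical points with $\Tan_z\cC=\ker H(z)$. We call $y$ \emph{regular} if all critical points in $\cD$ are nondegenerate.

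\begin{theorem}\label{thm:MB}
For every $A$ and every $\varepsilon\ge0$, almost every $y\in[0,\infty)^m$ is regular.
\end{theorem}

In particular, noisy measurements whose distribution has a density are regular with probability one. The Polyak--{\L}ojasiewicz inequality generally fails for $\cL$ on the whole space \cite[Remark 3.10]{Mel}. For regular $y$ it does hold near every local minimizer in $\cD$, see Lemma~\ref{l:local}.

\section{Stochastic Amplitude Flow}\label{sec:SAF}

Split the rows of $A$ into blocks $A_1,\dots,A_R$, and let $\cL^r$ be the part of $\cL$ that belongs to $A_r$. For deterministic step sizes $\mu_t>0$, the iteration is
\begin{equation}\label{eq:SAF}\tag{SAF}
z^{t+1}=z^t-\mu_tg_t(z^t),\qquad
g_t=\frac1K\sum_{k\in[K]}\frac{\nabla\cL^{r_{t,k}}}{p_{r_{t,k}}}=\sum_{r\in[R]}\chi_{t,r}\nabla\cL^r ,
\end{equation}
where $p$ is a positive probability vector and $\chi_{t,r}=\#\{k:r_{t,k}=r\}/(Kp_r)$. We consider two ways of choosing the indices.
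\begin{itemize}
\item \emph{With replacement:} the $r_{t,k}$ are independent with distribution $p$. This is the algorithm of \cite{Mel}.
\item \emph{Without replacement:} $K=1$, $p_r=1/R$, and the indices used for $nR\le t<(n+1)R$ form a permutation of $[R]$ for each $n$. The permutations are arbitrary, but do not depend on $z^0$.
\end{itemize}
With $\Lambda=\max_r\norm{A_r}^2/p_r$, our basic conditions on the step sizes are
\begin{equation}\label{eq:RM}
\sum_{t\ge0}\mu_t=\infty,\qquad\sum_{t\ge0}\mu_t^2<\infty,\qquad\Lambda\mu_t<1 .
\end{equation}
For the fast rates we also require that
\begin{equation}\label{eq:slow}
\mu_t\text{ is nonincreasing}\quad\text{and}\quad\mu_{t+1}^{-1}-\mu_t^{-1}\to0 .
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
Let $A$ and $\varepsilon\ge0$ be arbitrary, and let $y$ be regular. Consider \ref{eq:SAF} with replacement and with step sizes satisfying \eqref{eq:RM}. For almost every $z^0$, the iterates converge a.s.\ to a local minimizer $z^\star\in\cD$ of $\cL$. If \eqref{eq:slow} holds as well, then a.s.
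\[
\norm{\nabla\cL(z^T)}=O\big(\sqrt{\mu_T\log T}\big),\qquad\cL(z^T)-\cL(z^\star)=O(\mu_T\log T).
\]
\end{theorem}

Some starting points must be excluded, since $0$ is always a fixed point. Any initial guess becomes admissible with probability one after adding an arbitrarily small complex Gaussian vector. Both sequences in the next corollary satisfy \eqref{eq:RM} and \eqref{eq:slow}.

\begin{corollary}\label{cor:steps}
In Theorem~\ref{thm:main}, let $0<\mu<1/\Lambda$ and $0<\theta<1/2$. Then a.s.
\[
\norm{\nabla\cL(z^T)}=
\begin{cases}
O\big(T^{-1/4-\theta/2}\sqrt{\log T}\big)&\text{if }\mu_t=\mu(1+t)^{-1/2-\theta},\\[2pt]
O\big(T^{-1/2}\log T\big)&\text{if }\mu_t=\mu\log(t+3)/(t+3).
\end{cases}
\]
\end{corollary}

For the first sequence, \eqref{eq:old} gives $o(T^{-1/4+\theta/2})$, and only for the best iterate. Sampling without replacement is faster still.

\begin{theorem}\label{thm:wor}
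Let $y$ be regular. Consider \ref{eq:SAF} without replacement and with step sizes satisfying \eqref{eq:RM} and \eqref{eq:slow}. For almost every $z^0$, the iterates converge to a local minimizer in $\cD$, and $\norm{\nabla\cL(z^T)}=O(\mu_T)$.
\end{theorem}

Noiseless or integer-valued measurements need not be regular, so we now allow all $y$. The next theorem shows that the rate \eqref{eq:old} then holds for the last iterate, and that its square holds for the best one.

\begin{theorem}\label{thm:all}
Let $y$ be arbitrary and let \eqref{eq:RM} hold. Suppose that either
\begin{itemize}
\item sampling is with replacement and $\mu_t=\mu(1+t)^{-1/2-\theta}$ with $1/6<\theta<1/2$, or
\item sampling is without replacement and $\mu_t$ is nonincreasing.
\end{itemize}
For almost every $z^0$, the iterates converge a.s.\ to a critical point $z^\star\in\cD$ with $H(z^\star)\succeq0$, and
\[
\norm{\nabla\cL(z^T)}=o(S_T^{-1/2}),\qquad\min_{t<T}\norm{\nabla\cL(z^t)}=o(S_T^{-1}).
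\]
\end{theorem}

The bound in expectation can be improved without excluding any starting point.

\begin{theorem}\label{thm:exp}
Let $y$ and $z^0$ be arbitrary and sample with replacement. There is a constant $C$, independent of $T$ and of the step sizes, such that all nonincreasing step sizes with $\Lambda\mu_0\le1/2$ give
\[
\sum_{t<T}\mu_t\,\EE\norm{\nabla\cL(z^t)}\le C\Big(1+\sum_{t<T}\mu_t^{3/2}\Big).
\]
In particular, the constant step size $T^{-2/3}/(2\Lambda)$ gives $\min_{t<T}\EE\norm{\nabla\cL(z^t)}=O(T^{-1/3})$.
\end{theorem}

Thus $O(\gamma^{-3})$ iterations suffice in place of $O(\gamma^{-4})$. Unlike the constant in \cite[Theorem 3.3]{Mel}, our $C$ is not explicit. The exponents above are sharp in the following sense.

\begin{proposition}\label{p:lower}
Sample with replacement, with $\varepsilon=0$, $R=2$, $K=1$ and $p=(\frac12,\frac12)$.
\begin{enumerate}
\item[(a)] Let $A=(1,1)^T$ and $y_1\ne y_2$. For almost every $z^0$ there is $c>0$ such that, for all step sizes with $\Lambda\mu_t<1$ and all $T\ge1$,
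\[
\PP\big(\norm{\nabla\cL(z^T)}\ge cT^{-1/2}\big)\ge1/12 .
\]
\item[(b)] For every $\delta>0$ there are $A$, $y$, $\bar\mu>0$ and a nonempty open set of starting points with the following property. For each of these points there is $c>0$ such that, for all nonincreasing step sizes with $\mu_0\le\bar\mu$ and all $T$,
\[
\norm{\nabla\cL(z^T)}\ge c(1+S_T)^{-1-\delta}\qquad\text{and}\qquad\PP\big(\norm{\nabla\cL(z^T)}\ge c\sqrt{\mu_T}\big)\ge1/12 .
\]
\end{enumerate}
\end{proposition}

By (a), the second rate in Corollary~\ref{cor:steps} is optimal up to the logarithm. By (b), the power $S_T^{-1}$ in Theorem~\ref{thm:all} cannot be improved. In (b), a constant step size must be $O(\gamma^2)$ to reach expected accuracy $\gamma$, and then $T\ge c\gamma^{-2-1/(1+\delta)}$. Hence Theorem~\ref{thm:exp} has the best exponent for constant step sizes. Finally, an almost sure rate $\norm{\nabla\cL(z^T)}=O(T^{-a})$ with $a<1/2$ in (b) forces $S_T=O(T^{1-2a})$, and so $a\le(1-2a)(1+\delta)$. For small $\delta$ this rules out any given $a>1/3$. Regularity of $y$ therefore cannot be dropped from Theorem~\ref{thm:main}.

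\subsection{The Kaczmarz method}
With $\varepsilon=0$ and relaxation parameters $\alpha_t$, the Kaczmarz step for row $j$ is
\[
z^{t+1}=z^t-\alpha_t\norm{a_j}^{-2}\big(a_j^*z^t-b_ju_j(z^t)\big)a_j .
\]
If $j$ is drawn with probability $\norm{a_j}^2/\norm A_F^2$, this is \ref{eq:SAF} with $\Lambda=\norm A_F^2$ and $\mu_t=\alpha_t/\Lambda$. Corollary~\ref{cor:steps} yields the following.

\begin{corollary}
Let $\alpha_t=\log(t+3)/(t+3)$. For every $A$, almost every $y$ and almost every $z^0$, the relaxed Kaczmarz method converges a.s.\ to a local minimizer of $\cL_0$, and $\norm{\nabla\cL_0(z^T)}=O(T^{-1/2}\log T)$.
\end{corollary}

\subsection{STFT phase retrieval and Ptychographic Iterative Engine}
In ptychography, $A$ is a subsampled short-time Fourier transform (STFT). Its blocks are $A_r=F\diag(w^r)$, where $F$ is the unnormalized Fourier matrix and the $w^r$ are circular shifts of a probe $w\neq0$. By \cite[Theorem 3.12]{Mel}, the PIE step with parameter $\alpha_t$ at position $r$ is
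\[
z^{t+1}=z^t-\frac{\alpha_t}{d\norm w_\infty^2}\nabla\cL^{r}(z^t),\qquad\varepsilon=0 .
\]
For uniform $p$ this is \ref{eq:SAF} with $\Lambda=Rd\norm w_\infty^2$ and $\mu_t=\alpha_t/\Lambda$. In practice the positions are visited cyclically or in a reshuffled order \cite{RF,MR}, which \cite{Mel} does not cover. Theorems~\ref{thm:main}, \ref{thm:wor} and~\ref{thm:all} give the following.

\begin{corollary}
Let $\alpha_t=\log(t+3)/(t+3)$. For every probe and set of positions, almost every $y$ and almost every $z^0$, PIE converges a.s.\ to a local minimizer of $\cL_0$. The gradient at $z^T$ is $O(T^{-1/2}\log T)$ for uniform sampling with replacement, and $O(T^{-1}\log T)$ without replacement. In the latter case, for every $y$ and almost every $z^0$, PIE converges to a critical point $z^\star\in\cD$ with $H(z^\star)\succeq0$.
\end{corollary}

For comparison, \cite[Corollary 3.13]{Mel} displays the rate $o(T^{-1/2+\theta})$ for the best iterate of PIE. Its proof goes through \eqref{eq:old} and gives this rate for the \emph{squared} norm of the gradient.

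\section{Proofs}\label{sec:proofs}

\subsection{Critical points and proof of Theorem~\ref{thm:MB}}

For squared distances to a submanifold, generic nondegeneracy is classical \cite[\S6]{Mil}. Here $z\mapsto\rho(z)$ need not be an immersion, even modulo the phase. We therefore stratify by the rank of a multiplier matrix, a device familiar from semidefinite programming \cite{AHO}.

\begin{proof}[Proof of Theorem~\ref{thm:MB}]
We may assume that all $y_j>0$. Then $\cD$ does not depend on $y$, and it suffices to treat almost every $b$. For $\omega\in\RR^m$ let $Q(\omega)=A^*\diag(\omega)A$. On $\cD$ we have $\nabla\cL(z)=Q(1-b/\rho(z))z$. Hence $z\in\cD$ is critical if and only if some $\omega$ satisfies
\[
Q(\omega)z=0\qquad\text{and}\qquad b=\beta(z,\omega):=(1-\omega)\circ\rho(z).
\]
A semialgebraic set is a finite disjoint union of smooth manifolds \cite[Proposition 2.9.10]{BCR}. So we can partition $\RR^m$ into finitely many manifolds $\Xi$, on each of which $Q$ has constant rank. The set
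\[
W_\Xi=\{(z,\omega)\in\cD\times\Xi:\ Q(\omega)z=0\}
\]
is an open subset of a vector bundle over $\Xi$. Its tangent space at $(z,\omega)$ is
\begin{equation}\label{eq:tan}
\{(v,\nu):\ \nu\in\Tan_\omega\Xi,\ Q(\omega)v+Q(\nu)z=0\}.
\end{equation}
Indeed, the tangent space is contained in \eqref{eq:tan}, and the dimension of \eqref{eq:tan} is at most $\dim\Xi+\dim\ker Q(\omega)=\dim W_\Xi$.

By Sard's theorem, almost every $b$ is a regular value of all restrictions $\beta|_{W_\Xi}$. Fix such a $b$, a critical point $z\in\cD$, and the corresponding $\omega$ and $\Xi$. Put
\[
N=\ker Q(\omega),\qquad Jv=\RE(\overline{Az}\circ Av).
\]
Then $D\rho(z)v=Jv/\rho(z)$ and $(Q(\nu)z,v)=\nu^TJv$. The vectors $(v,0)$ with $v\in N$ form a subspace of codimension $\dim\Xi$ in \eqref{eq:tan}, and on it $D\beta$ has rank at most $\dim JN$. Since $D\beta$ maps \eqref{eq:tan} onto $\RR^m$,
\begin{equation}\label{eq:dim}
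m\le\dim\Xi+\dim JN .
\end{equation}
Taking inner products with elements of $N$ shows, for any $v$ and $\nu$, that
\begin{equation}\label{eq:perp}
Q(\omega)v+Q(\nu)z=0\quad\Longrightarrow\quad\nu\in(JN)^\perp .
\end{equation}
Every $\nu\in\Tan_\omega\Xi$ occurs in \eqref{eq:tan}. Thus $\Tan_\omega\Xi\subseteq(JN)^\perp$, and \eqref{eq:dim} forces equality.

Now let $v\in\ker H(z)$, and let $\nu$ be the derivative of $1-b/\rho$ at $z$ in direction $v$. Then $0=H(z)v=Q(\omega)v+Q(\nu)z$. By \eqref{eq:perp}, $\nu\in\Tan_\omega\Xi$, so $(v,\nu)$ is tangent to $W_\Xi$. Differentiating the identity $\beta(z',1-b/\rho(z'))=b$ shows that $D\beta$ annihilates $(v,\nu)$. Hence $(v,\nu)$ is tangent to the manifold $W_\Xi\cap\beta^{-1}(b)$. This manifold lies in the graph of $1-b/\rho$, so it projects diffeomorphically onto a manifold $\cC$ of critical points. We have shown that $\ker H(z)\subseteq\Tan_z\cC$. The reverse inclusion holds because $\nabla\cL$ vanishes on $\cC$.
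\end{proof}

We record some standard consequences of nondegeneracy; compare \cite{FGJ,RB}.

\begin{lemma}\label{l:local}
Let $z^\star$ be a nondegenerate critical point, and let $\pi$ be the nearest point projection onto its manifold $\cC$. On a small ball around $z^\star$, the map $\pi$ has bounded first and second derivatives, and
\[
\norm{\nabla\cL(z)}\asymp\norm{z-\pi(z)},\qquad\norm{D\pi(z)\nabla\cL(z)}\le C\norm{\nabla\cL(z)}^2 .
\]
If $H(z^\star)\succeq0$, then also $\cL(z)-\cL(z^\star)\asymp\norm{\nabla\cL(z)}^2$, and $z^\star$ is a local minimizer.
\end{lemma}

\begin{proof}
Smoothness of $\pi$ follows from the tubular neighborhood theorem. Put $v=z-\pi(z)$. The symmetric matrix $H(\pi(z))$ vanishes on the tangent space of $\cC$. By continuity it is uniformly invertible on the normal space, and uniformly positive definite there if $H(z^\star)\succeq0$. The matrix $D\pi(z)$ differs by $O(\norm v)$ from the orthogonal projection onto the tangent space. Since $\cL$ is locally constant on $\cC$, all claims follow from
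\[
\nabla\cL(z)=H(\pi(z))v+O(\norm v^2),\qquad\cL(z)-\cL(z^\star)=(H(\pi(z))v,v)+O(\norm v^3).\qedhere
\]
\end{proof}

\subsection{Basic properties of the iteration}

The first lemma is an analogue of Meshulam's theorem on products of affine projections \cite{Mes}.

\begin{lemma}\label{l:bounded}
There is $C_0$, depending only on $A$, $b$ and the blocks, such that $\norm{z^t}^2\le\norm{z^0}^2+C_0$ for all indices and all step sizes with $\Lambda\mu_t\le1/2$.
\end{lemma}

\begin{proof}
For $I\subseteq[R]$, let $P_I$ project onto the complex span of the $a_j$ in the blocks $r\in I$, and let $P_I^\perp$ project onto its orthogonal complement. Seminorms with equal kernels are equivalent, so there is $\kappa>0$ with
$\norm{P_{I\cup\{r\}}v}\le\kappa(\norm{P_Iv}+\norm{A_rv})$ for all $I,r,v$. Define
\[
c_0=0,\qquad c_{k+1}=c_k+\kappa^2\big(3\norm b+(1+2\norm A)\sqrt{c_k}\big)^2,
\]
and let $V(z)=\max_I(\norm{P_I^\perp z}^2+c_{|I|})$. Then $V$ is convex and $\norm z^2\le V(z)\le\norm z^2+c_R$. A step of \ref{eq:SAF} is an average of steps
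\[
z^+=z-\lambda A_r^*q,\qquad q=A_rz-f,\qquad\norm f\le\norm b,\qquad\lambda\norm{A_r}^2\le\tfrac12 .
\]
It suffices to prove $V(z^+)\le V(z)$. Let $I$ attain the maximum at $z^+$, and put $k=|I|$. If $r\in I$, then $P_I^\perp z^+=P_I^\perp z$ and we are done.

Otherwise, comparing $I$ with $\emptyset$ and with $I\cup\{r\}$ gives $\norm{P_Iz^+}^2\le c_k$ and $\norm{P_{I\cup\{r\}}z^+}^2\ge c_{k+1}-c_k$. Hence $\norm{A_rz^+}\ge3\norm b+2\norm A\sqrt{c_k}$. The vector $q^+=A_rz^+-f=q-\lambda A_rA_r^*q$ satisfies
\[
(q^+,q)\ge\tfrac12\norm q^2,\qquad\norm q\ge\norm{q^+}\ge2\big(\norm b+\norm A\sqrt{c_k}\big).
\]
Therefore $(P_I^\perp z^+,z-z^+)=\lambda(q^++f-A_rP_Iz^+,q)\ge0$, which implies $\norm{P_I^\perp z}\ge\norm{P_I^\perp z^+}$.
\end{proof}

If $\mu_t\to0$, the lemma applies after finitely many steps, each of which maps bounded sets to bounded sets. So in all our settings, the iterates started in a bounded set stay in a deterministic closed ball $B$. We let $G$ be a bound for $\norm{\nabla\cL}$ and all $\norm{g_t}$ on $B$.

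Let $\partial\cL(z)$ be the set of vectors $\sum_j(a_j^*z-b_j\upsilon_j)a_j$, where $\upsilon_j=u_j(z)$ if $\rho_j(z)>0$, and $|\upsilon_j|\le1$ otherwise. It contains $\nabla\cL(z)$.

\begin{lemma}\label{l:loj}
There are a finite set $\cV\subset\RR$, an exponent $\vartheta\in(1/2,1)$ and $C_1\ge1$ such that
\[
\dist(\cL(z),\cV)^\vartheta\le C_1\norm q\qquad\text{for all }z\in B,\ q\in\partial\cL(z).
\]
\end{lemma}

\begin{proof}
Near any point $\xi_0$, a real analytic function $f$ satisfies $|f-f(\xi_0)|^\vartheta\le C\norm{\operatorname{grad}f}$ for some $\vartheta<1$ \cite{Loj}. The exponent may be increased. A finite covering gives $\dist(f,\cV)^\vartheta\le C\norm{\operatorname{grad}f}$ on any compact subset of an analytic manifold, with $\cV$ finite. This settles the case $\varepsilon>0$.

For $\varepsilon=0$, apply this fact to the finitely many functions
\[
f_I(z,\upsilon)=\sum_{j\notin I}|a_j^*z-b_j\upsilon_j|^2+\sum_{j\in I}b_j^2,\qquad I\subseteq[m].
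\]
Here $z$ ranges over $E_I=\{z:a_j^*z=0\text{ for }j\in I\}$, and each $\upsilon_j$, $j\notin I$, over the unit circle. Given $z\in B$, take $I=\{j:a_j^*z=0\}$ and $\upsilon_j=u_j(z)$. Then $f_I(z,\upsilon)=\cL(z)$. The gradient in $\upsilon$ vanishes, because $\upsilon$ minimizes $f_I(z,\cdot)$. The gradient in $z$ is twice the projection of any $q\in\partial\cL(z)$ onto $E_I$.
\end{proof}

Most of our arguments treat a fixed sequence of indices and use only its \emph{discrepancy}
\[
e_t=\max\Big\{\Big|\sum_{s=t}^{t'-1}\mu_s(\chi_{s,r}-1)\Big|:\ r\in[R],\ t'\ge t,\ S_{t'}-S_t\le1\Big\}.
\]
We call a sequence of step sizes and indices \emph{balanced} if $\mu_t\to0$, $S_t\to\infty$ and $e_t\to0$.

\begin{lemma}\label{l:disc}
Assume \eqref{eq:RM}. With replacement, $e_t\to0$ a.s. If $\mu_t$ is nonincreasing, then $e_t=O(\sqrt{\mu_t\log t})$ a.s.\ with replacement, and $e_t\le2R\mu_t$ without replacement.
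\end{lemma}

\begin{proof}
With replacement, the series $\sum_t\mu_t(\chi_{t,r}-1)$ converges a.s., since its terms are independent and centered with summable variances. For nonincreasing steps, the sums in $e_t$ satisfy $\sum_s\mu_s^2\le\mu_t$. Hoeffding's maximal inequality gives $\PP(e_t>h)\le2R\exp(-ch^2/\mu_t)$, and the Borel--Cantelli lemma applies. Without replacement, sums of $\chi_{s,r}-1$ over intervals are at most $2R$ in modulus, and Abel's inequality gives the claim.
\end{proof}

The next proof follows the differential inclusion method of \cite{BeHS,DDKL}.

\begin{lemma}\label{l:value}
For a balanced sequence and any $z^0$, the values $\cL(z^t)$ converge.
\end{lemma}

\begin{proof}
Let $\zeta$ be the piecewise linear curve with $\zeta(S_t)=z^t$. It is $G$-Lipschitz. Suppose that the values do not converge. Then $\cL(\zeta)$ crosses some interval $[l_1,l_2]$, disjoint from $\cV$, upwards infinitely often. As $\cL(\zeta)$ is Lipschitz, there are $\sigma\in(0,1/2]$ and $s_n\to\infty$ such that $\cL(\zeta(s_n))=l_1$ and $\cL(\zeta)\in[l_1,l_2]$ on $[s_n,s_n+\sigma]$. Along a subsequence, $\zeta(s_n+\cdot)$ converges uniformly on $[0,\sigma]$ to a curve $\zeta_*$.

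Let row $j$ belong to block $r$. Regard $\chi_{t,r}$ and $\chi_{t,r}u_j(z^t)$ as step functions of $s\in[0,\sigma]$, where $S_t\le s_n+s<S_{t+1}$. The first converges weak-$*$ to $1$, because the sequence is balanced. Along a further subsequence, the second has a weak-$*$ limit $\upsilon_j$. It is dominated in modulus by the first, so $|\upsilon_j|\le1$. By continuity, $\upsilon_j=u_j(\zeta_*)$ almost everywhere on $\{\rho_j(\zeta_*)>0\}$. Passing to the limit in the integrated iteration gives $-\dot\zeta_*\in\partial\cL(\zeta_*)$ almost everywhere.

The derivatives of $\rho_j(\zeta_*)$ and $a_j^*\zeta_*$ vanish almost everywhere on $\{\rho_j(\zeta_*)=0\}$. Hence, for almost every $s$, we have $\frac d{ds}\cL(\zeta_*)=2(q,\dot\zeta_*)$ for all $q\in\partial\cL(\zeta_*)$. Thus $\frac d{ds}\cL(\zeta_*)=-2\norm{\dot\zeta_*}^2$, which is negative by Lemma~\ref{l:loj}. This contradicts $\cL(\zeta_*(\sigma))\ge l_1=\cL(\zeta_*(0))$.
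\end{proof}

As in \cite{Tad,QMM}, we group the steps into time windows. Given $\tau\in(0,1/2]$, put $t_0=0$ and let $t_{n+1}$ be the first index with $\tau_n:=S_{t_{n+1}}-S_{t_n}\ge\tau$. For a balanced sequence, $\tau_n\le2\tau$ for large $n$. We write
\[
\hat z^n=z^{t_n},\qquad h_n=\norm{\nabla\cL(\hat z^n)} .
\]

\begin{lemma}\label{l:window}
Consider a balanced sequence, and let $\cD$ contain the closed ball of radius $2\varrho$ around $z^\star$. For every sufficiently small $\tau$ there is $C$ such that, for all large $n$ with $\norm{\hat z^n-z^\star}\le\varrho$,
\begin{gather}
\norm{z^t-\hat z^n}+\norm{\nabla\cL(z^t)}\le C(h_n+e_{t_n}),\qquad t_n\le t\le t_{n+1},\label{eq:w1}\\
\cL(\hat z^{n+1})\le\cL(\hat z^n)-\tau h_n^2+Ce_{t_n}^2 .\label{eq:w2}
\end{gather}
If $z^\star$ is an accumulation point of $(z^t)$, then it is critical and is an accumulation point of $(\hat z^n)$.
\end{lemma}

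\begin{proof}
Take $4G\tau\le\varrho$. The window then stays in the larger ball, where all $\nabla\cL^r$ are Lipschitz. Let $\ell$ be the maximum of $\norm{z^t-\hat z^n}$ over the window. Freezing the gradients at $\hat z^n$ gives
\[
z^t-\hat z^n=-(S_t-S_{t_n})\nabla\cL(\hat z^n)+O(e_{t_n}+\tau\ell),
\]
with constants independent of $\tau$. For small $\tau$ we obtain $\ell=O(\tau h_n+e_{t_n})$, and hence \eqref{eq:w1}. By \eqref{eq:descent},
\[
\cL(\hat z^{n+1})\le\cL(\hat z^n)-2\tau h_n^2+O(\tau^2h_n^2+h_ne_{t_n}+e_{t_n}^2),
\]
and Young's inequality gives \eqref{eq:w2}.

Suppose that a subsequence of $(z^t)$ tends to $z^\star$. The windows containing it eventually start within distance $\varrho$ of $z^\star$. Along these windows $h_n\to0$, by \eqref{eq:w2} and Lemma~\ref{l:value}. The last claim now follows from \eqref{eq:w1}.
\end{proof}

\subsection{Avoidance of nonsmooth points and saddles}

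Part (a) of the next proposition removes the nonsmoothness from the problem. Part (b) adapts the invariant cone argument of stable manifold theory. For related results on saddle avoidance by stochastic gradient methods and random reshuffling, see \cite{QMMZ}.

\begin{proposition}\label{p:avoid}
Let $y$ be arbitrary, and fix a balanced sequence with $\Lambda\mu_t<1$ for all $t$. For almost every $z^0$,
\begin{enumerate}
\item[(a)] the iterates have an accumulation point in $\cD$;
\item[(b)] they do not converge to a point of $\cD$ at which $H$ has a negative eigenvalue.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Gamma_t(z)=z-\mu_tg_t(z)$ and $\Phi_T=\Gamma_{T-1}\circ\dots\circ\Gamma_0$. The map $g_t$ is the linear map $\sum_r\chi_{t,r}A_r^*A_r$, of norm at most $\Lambda$, minus a subgradient of a convex function. Therefore
\[
(\Gamma_t(z)-\Gamma_t(z'),z-z')\ge(1-\Lambda\mu_t)\norm{z-z'}^2 .
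\]
So $\Phi_T$ is injective and has a Lipschitz inverse on its image. In particular, preimages of null sets under $\Phi_T$ are null. The starting points with $z^0,\dots,z^{T-1}\in\cD$ thus form an open set of full measure, on which $\Phi_T$ is smooth.

(a) If $\cD=\CC^d$, boundedness suffices. So let $\varepsilon=0$ and $b\ne0$. Where $a_j^*z\neq0$, the derivative of $z\mapsto u_j(z)a_j$ is
\[
v\mapsto\frac{(v,iu_ja_j)}{|a_j^*z|}\,iu_ja_j .
\]
It is positive semidefinite with trace $\norm{a_j}^2/|a_j^*z|$. Hence the symmetric matrix $D\Gamma_t(z)$, $z\in\cD$, satisfies
\begin{equation}\label{eq:det}
\det D\Gamma_t(z)\ge(1-\Lambda\mu_t)^{2d}\Big(1+\mu_t\chi_{t,r}\frac{b_j\norm{a_j}^2}{|a_j^*z|}\Big)
\end{equation}
for every row $j$ with $b_j>0$, where $r$ is its block.

For any ball $B_0$, all sets $\Phi_T(B_0)$ lie in one ball $B$. By injectivity, $\int_{B_0}\det D\Phi_T\le\operatorname{vol}(B)$. Fatou's lemma gives
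\begin{equation}\label{eq:fatou}
\liminf_{T\to\infty}\det D\Phi_T(z^0)<\infty\qquad\text{for almost every }z^0 .
\end{equation}
Now consider a trajectory that lies in $\cD$ but has no accumulation point there. Then $\min_{j:b_j>0}|a_j^*z^t|\to0$. Fix $\tau$. For each large $n$ there is a row $j$ with $b_j>0$ and $|a_j^*\hat z^n|\le\tau$. Throughout this window we have $|a_j^*z^t|\le(1+2G\norm A)\tau$, and the sum of $\mu_t\chi_{t,r}$ over the window is at least $\tau-e_{t_n}\ge\tau/2$. Insert these bounds into \eqref{eq:det}, and use $\log(1+s)\ge s/2$ and $\log(1-s)\ge-2s$ for $0\le s\le1/2$. For large $n$ we get
\[
\sum_{t=t_n}^{t_{n+1}-1}\log\det D\Gamma_t(z^t)\ge\frac{\min_{j:b_j>0}b_j\norm{a_j}^2}{4(1+2G\norm A)}-8d\Lambda\tau .
\]
For small $\tau$, the right-hand side is a positive constant. An incomplete window contributes at least $-8d\Lambda\tau$. Thus $\det D\Phi_T(z^0)\to\infty$. By \eqref{eq:fatou}, this happens only on a null set.

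(b) Let $z^\star\in\cD$, and suppose that $H=H(z^\star)$ has negative eigenvalues. Let $\lambda$ be their smallest modulus, and let $P$ project onto the sum of their eigenspaces. Given $\tau$, choose a closed ball $U\subset\cD$ around $z^\star$ on which the derivative of each $\nabla\cL^r$ varies by at most $\tau$.

Consider two trajectories that stay in $U$ during the $n$-th window. Let $v$ and $v^+$ be their differences at its beginning and its end. Each step multiplies the difference by $I-\mu_t\sum_r\chi_{t,r}H_{t,r}$, where $H_{t,r}$ is an average of the derivative of $\nabla\cL^r$ along a segment in $U$. If $n$ is so large that $e_{t_n}\le\tau^2$ and $\tau_n\le2\tau$, expanding the product gives
\[
\norm{v^+-(I-\tau_nH)v}\le C\tau^2\norm v,
\]
with $C$ independent of $\tau$. Fix $\tau$ with $2\tau\norm H\le1$ and $8C\tau\le\lambda$, and put $\phi(v)=\norm{Pv}-\norm{v-Pv}$. If $\phi(v)>0$, then $\norm v\le2\norm{Pv}$, and so
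\[
\phi(v^+)\ge\phi(v)+(\lambda\tau-4C\tau^2)\norm{Pv}\ge(1+\lambda\tau/2)\,\phi(v).
\]
Let $Z_n$ be the closed set of points from which the iteration, started at time $t_n$, never leaves $U$. Since $U$ is bounded, for large $n$ no two points of $Z_n$ differ by a nonzero vector in the range of $P$. By Fubini's theorem $Z_n$ is null, and hence so is $\Phi_{t_n}^{-1}(Z_n)$. Countably many of the interiors of the balls $U$ cover all such points $z^\star$, which proves (b).
\end{proof}

The pairs of indices and starting points for which (a) and (b) hold form a Borel set. By Lemma~\ref{l:disc} and Fubini's theorem, under \eqref{eq:RM} and sampling with replacement, (a) and (b) therefore hold a.s.\ for almost every $z^0$.

\subsection{Proofs for arbitrary measurements}

We use a regularized form of the desingularizing function from {\L}ojasiewicz's argument. Let $\bar\cL=\max_B\cL$ and define, for $\eta\ge0$ and $s\in\RR$,
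\[
\psi_\eta(s)=-\int_s^{\bar\cL}\big(\dist(\sigma,\cV)+\eta^{1/\vartheta}\big)^{-\vartheta}\,d\sigma .
\]
This function is increasing in $s$, and it is finite because $\vartheta<1$ and $\cV$ is finite. On $[0,\bar\cL]$ it takes values in $[\psi_0(0),0]$, and it decreases uniformly to $\psi_0$ as $\eta\downarrow0$. For $\eta>0$ and $z\in B$, Lemma~\ref{l:loj} gives
\begin{equation}\label{eq:psi}
\psi_\eta'\le\frac1\eta,\qquad\psi_\eta'(\cL(z))\ge\frac1{C_1(\norm{\nabla\cL(z)}+\eta)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By Lemma~\ref{l:disc}, a.s.\ $e_t=O(\eta_t)$ for a positive nonincreasing sequence with $\sum_t\mu_t\eta_t<\infty$. Indeed, take $\eta_t=(1+t)^{-1/3}$ in the first case and $\eta_t=\mu_t$ in the second. By Proposition~\ref{p:avoid}, we may assume that there is an accumulation point $z^\star\in\cD$. Apply Lemma~\ref{l:window} with $\tau G^2\le1$. Monotonicity of $\eta_t$ gives $\sum_n\eta_{t_n}<\infty$.

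Let $\hat\eta_n$ be a sufficiently large constant multiple of $\eta_{t_n}$. For large $n$ with $\norm{\hat z^n-z^\star}\le\varrho$, inequality \eqref{eq:w2} gives
\[
\cL(\hat z^{n+1})\le\cL(\hat z^n)-X_n,\qquad X_n=\tau(h_n^2-\hat\eta_n^2).
\]
Put $Y_n=\psi_{\hat\eta_n}(\cL(\hat z^n))$, so that $Y_{n+1}\le\psi_{\hat\eta_n}(\cL(\hat z^n)-X_n)$. If $h_n\le\hat\eta_n$, then $Y_{n+1}\le Y_n+\tau\hat\eta_n$ by \eqref{eq:psi}. Otherwise $0<X_n\le\min\{1,h_n^2\}$, so $X_n^\vartheta\le h_n$. Between $\cL(\hat z^n)-X_n$ and $\cL(\hat z^n)$ we then have $1/\psi'_{\hat\eta_n}\le(C_1+1)(h_n+\hat\eta_n)$, whence $Y_n-Y_{n+1}\ge\tau(h_n-\hat\eta_n)/(C_1+1)$. In both cases,
\begin{equation}\label{eq:length}
h_n\le\frac{C_1+1}\tau(Y_n-Y_{n+1})+(C_1+2)\hat\eta_n .
\end{equation}

The sequence $Y_n$ converges by Lemma~\ref{l:value}. Choose a large $n_0$ with $\norm{\hat z^{n_0}-z^\star}\le\varrho/2$. As long as $\hat z^{n_0},\dots,\hat z^{n-1}$ are within distance $\varrho$ of $z^\star$, inequalities \eqref{eq:w1} and \eqref{eq:length} give
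\[
\norm{\hat z^n-\hat z^{n_0}}\le C\Big(|Y_{n_0}-Y_n|+\sum_{k\ge n_0}\hat\eta_k\Big)\le\varrho/2 .
\]
By induction this holds for all $n\ge n_0$. Hence $\sum_nh_n<\infty$, and $z^t\to z^\star$ by \eqref{eq:w1}. The limit is critical by Lemma~\ref{l:window}, and $H(z^\star)\succeq0$ by Proposition~\ref{p:avoid}(b).

For $t_n<T\le t_{n+1}$ and large $n$ we have $S_T\asymp n$. Since $\sum_nh_n<\infty$, there are indices $k=k(n)\in[n/2,n]$ with $h_k=o(1/n)$. This proves the bound for the best iterate. By Lemma~\ref{l:loj}, $\cL(z^\star)\in\cV$ and $\cL(\hat z^k)-\cL(z^\star)\le C_1h_k$ for large $k$. Summing \eqref{eq:w2} from $k$ to infinity gives
\[
\tau h_n^2\le C_1h_k+\tau\sum_{l\ge k}\hat\eta_l^2=o(1/n),
\]
because a summable nonincreasing sequence satisfies $\hat\eta_l=o(1/l)$. The bound for the last iterate follows from \eqref{eq:w1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
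Let $\cF_t$ be generated by the indices drawn before step $t$. Write $\nabla_t=\nabla\cL(z^t)$, $\eta_t=\sqrt{\mu_t}$ and $Y_t=\psi_{\eta_t}(\cL(z^t))$. By \eqref{eq:descent},
\[
\cL(z^{t+1})\le\cL(z^t)-X_t,\qquad X_t=2\mu_t(\nabla_t,g_t(z^t))-\norm A^2G^2\mu_t^2 .
\]
The function $\log\psi'_\eta$ is Lipschitz with constant $\eta^{-1/\vartheta}$. Since $e^s-1\le2s$ on $[0,1]$, this gives
\[
\psi_\eta(s-X)\le\psi_\eta(s)-\psi_\eta'(s)\big(X-\eta^{-1/\vartheta}X^2\big)\qquad\text{for }|X|\le\eta^{1/\vartheta}.
\]
We have $|X_t|\le C\mu_t(\norm{\nabla_t}+\mu_t)$ and $\EE[g_t(z^t)\mid\cF_t]=\nabla_t$. Moreover, $\mu_t\eta_t^{-1/\vartheta}$ is a positive power of $\mu_t$, because $\vartheta>1/2$. So there is a constant $\mu_*>0$ such that $\mu_t\le\mu_*$ implies $|X_t|\le\eta_t^{1/\vartheta}$ and
\[
\EE\big[X_t-\eta_t^{-1/\vartheta}X_t^2\mid\cF_t\big]\ge\mu_t\norm{\nabla_t}^2-C\mu_t^2 .
\]
For these $t$, the bounds \eqref{eq:psi} and $h^2/(h+\eta)\ge h-\eta$ yield
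\[
\EE[Y_{t+1}\mid\cF_t]\le Y_t-C_1^{-1}\mu_t\norm{\nabla_t}+C\mu_t^{3/2}.
\]
These $t$ form an interval and $Y_t$ is bounded, so we can take expectations and telescope. For the remaining $t$ we use $\mu_t\norm{\nabla_t}\le G\mu_*^{-1/2}\mu_t^{3/2}$. By Lemma~\ref{l:bounded}, none of the constants depends on the step sizes.
\end{proof}

\subsection{Proofs for regular measurements}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:wor}]
\emph{Convergence.} Without replacement, this follows from Theorem~\ref{thm:all}. With replacement, let $\xi_t=g_t(z^t)-\nabla\cL(z^t)$, which is a bounded martingale difference. Taking expectations in \eqref{eq:descent} gives
\[
2\sum_t\mu_t\EE\norm{\nabla\cL(z^t)}^2\le\cL(z^0)+\norm A^2G^2\sum_t\mu_t^2<\infty .
\]
Cover the critical points in $\cD$ by countably many open balls $U\subset\cD$ as in Lemma~\ref{l:local}. For each ball and its projection $\pi$, the series
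$\sum_t\mu_t\mathbf 1_{\{z^t\in U\}}D\pi(z^t)\xi_t$
is an $L^2$-bounded martingale, so it converges a.s. If $z^t,z^{t+1}\in U$, then Taylor's formula and Lemma~\ref{l:local} give
\[
\pi(z^{t+1})-\pi(z^t)=-\mu_tD\pi(z^t)\xi_t+O\big(\mu_t\norm{\nabla\cL(z^t)}^2+\mu_t^2\big).
\]
Hence, a.s.\ and for all these balls,
\begin{equation}\label{eq:pi}
\sup\big\{\norm{\pi(z^t)-\pi(z^s)}:\ t\ge s\ge T,\ z^s,\dots,z^t\in U\big\}\to0\qquad\text{as }T\to\infty,
\end{equation}
where the supremum of the empty set is zero.

For almost every $z^0$, Proposition~\ref{p:avoid} a.s.\ provides an accumulation point $z^\star\in\cD$. It is critical by Lemma~\ref{l:window}, so it lies in one of the balls $U$. Suppose that $z^t\not\to z^\star$. The iterates then leave some small ball around $z^\star$, with closure in $U$, infinitely often. Since the increments tend to zero, first exit times give $s_k<s_k'$ with $s_k\to\infty$,
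\[
z^{s_k}\to z^\star,\qquad z^{s_k'}\to z'\in U\setminus\{z^\star\},
\]
and all intermediate iterates in $U$. By \eqref{eq:pi}, $\pi(z')=\pi(z^\star)$. But $z'$ is also critical by Lemma~\ref{l:window}, and $\pi$ fixes the critical points in $U$ by Lemma~\ref{l:local}. This contradiction proves $z^t\to z^\star$.

\emph{Minimality.} In both theorems, Proposition~\ref{p:avoid}(b) gives $H(z^\star)\succeq0$. By Lemma~\ref{l:local}, $z^\star$ is a local minimizer, and $\cL-\cL(z^\star)\asymp\norm{\nabla\cL}^2$ near $z^\star$.

\emph{Rate.} Put $\eta_t=\sqrt{\mu_t\log t}$ with replacement and $\eta_t=\mu_t$ without. By Lemma~\ref{l:disc}, $e_t=O(\eta_t)$ a.s. Condition \eqref{eq:slow} implies
\[
\log(\mu_t/\mu_{t+1})\le\mu_t(\mu_{t+1}^{-1}-\mu_t^{-1})=o(\mu_t)\qquad\text{and}\qquad1/t=o(\mu_t).
\]
Summing over a window gives $\mu_{t_{n+1}}/\mu_{t_n}\to1$ and $t_{n+1}/t_n\to1$. Thus $\eta_t/\eta_{t_n}\to1$ uniformly for $t_n\le t\le t_{n+1}$.

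Let $\Delta_n=\cL(\hat z^n)-\cL(z^\star)$. For large $n$ we have $\Delta_n\asymp h_n^2$, so \eqref{eq:w2} becomes
\[
\Delta_{n+1}\le(1-c)\Delta_n+C\eta_{t_n}^2
\]
with some $c\in(0,1)$. Dividing by $\eta_{t_{n+1}}^2$ shows that $\Delta_n/\eta_{t_n}^2$ is bounded. Hence $h_n=O(\eta_{t_n})$, and \eqref{eq:w1} gives $\norm{\nabla\cL(z^T)}=O(\eta_T)$. It follows that $\cL(z^T)-\cL(z^\star)=O(\eta_T^2)$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Put $\lambda_t=2\mu_t$.

(a) Here $\Lambda=2$, so $\lambda_t<1$. Let $X_t=|z^t|-(b_1+b_2)/2$ and $\sigma=|b_1-b_2|/2$, and assume $z^0\ne0$ and $X_0\ne0$. Then $\norm{\nabla\cL(z^t)}=2|X_t|$ and
\[
X_{t+1}=(1-\lambda_t)X_t+\lambda_t\sigma\xi_t
\]
with independent uniform signs $\xi_t$. So $X_T$ is a deterministic convex combination of $X_0,\sigma\xi_0,\dots,\sigma\xi_{T-1}$. This gives
\[
\EE X_T^2\ge\frac{\min\{X_0^2,\sigma^2\}}{T+1},\qquad\EE X_T^4\le3(\EE X_T^2)^2 .
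\]
By the Paley--Zygmund inequality, $\PP(X_T^2\ge\frac12\EE X_T^2)\ge1/12$, which proves (a).

For nonincreasing steps, induction in $\EE X_{t+1}^2=(1-\lambda_t)^2\EE X_t^2+\lambda_t^2\sigma^2$ also gives $\EE X_t^2\ge\min\{X_0^2,\sigma^2/2\}\lambda_t$. So this example satisfies the second bound in (b).

(b) For $n\ge1$, let $f$ be the amplitude loss on $\CC^{n+1}$ with residuals
\[
|\zeta_k|-1\quad(0\le k\le n),\qquad|\zeta_0+\zeta_k+i(\zeta_{k+1}-\zeta_0)|-2\quad(1\le k<n),\qquad|\zeta_0+\zeta_n|-2 .
\]
Put all these measurements into both blocks, and add the example from (a) in one further coordinate. That coordinate supplies the second bound. The others follow $\zeta^{t+1}=\zeta^t-\lambda_t\nabla f(\zeta^t)$, so it remains to bound $\nabla f(\zeta^t)$ from below.

Near the circle $\{e^{i\varphi}(1,\dots,1)\}$, write $\zeta_k=|\zeta_k|e^{i(\varphi+\phi_k)}$ with $\phi_0=0$. The residuals do not depend on $\varphi$. If all moduli equal one, those of the second group are
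\[
2\cos(\phi_k/2)-2-\phi_{k+1}\big(1+O(|\phi_k|+|\phi_{k+1}|)\big).
\]
By the inverse function theorem, $\varphi$, $\phi_1$ and the vector $v$ of the first $2n$ residuals are analytic coordinates near the circle. On $\{v=0\}$ we have $|\phi_{k+1}|\asymp\phi_k^2$, and the last residual has modulus $\asymp\phi_n^2$. Thus $f\asymp\norm v^2+\phi_1^q$ with $q=2^{n+1}$. The Morse lemma with parameter $\phi_1$, followed by a reparametrization of $\phi_1$, gives new coordinates $(\varphi,s,v)$ in which
\[
f=s^q+\norm v^2,\qquad\text{and hence}\qquad\norm{\nabla f}\asymp|s|^{q-1}+\norm v .
\]

In these coordinates, a step of size $\lambda$ equals $-\lambda M(0,qs^{q-1},2v)^T+O(\lambda^2\norm{\nabla f}^2)$, where the matrix $M$ is bounded and uniformly positive definite. For small $\lambda$, therefore,
\[
\norm{v^+}\le(1-c\lambda)\norm v+C\lambda|s|^{q-1},\qquad|s^+-s|\le C\lambda(|s|^{q-1}+\norm v).
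\]
Let $\kappa=2C/c$, and consider the open set $\{s>0,\ \norm v<\kappa s^{q-1},\ f<f_0\}$ with a small $f_0>0$. On it,
\[
\norm{v^+}<(1-c\lambda/2)\kappa s^{q-1},\qquad s^+\ge s(1-C'\lambda s^{q-2}).
\]
If $f_0$ is small enough, the second inequality gives $(s^+)^{q-1}\ge(1-c\lambda/2)s^{q-1}$. Small steps stay in the coordinate neighborhood and, by \eqref{eq:descent}, do not increase $f$. So the set is invariant. The second inequality also gives $(s^+)^{2-q}\le s^{2-q}+C''\lambda$. Summing over the steps, we obtain
\[
\norm{\nabla f(\zeta^T)}\ge c'(1+S_T)^{-(q-1)/(q-2)},
\]
where $c'>0$ depends on the starting point. Choosing $n$ with $1/(q-2)\le\delta$ completes the proof.
\end{proof}

\section{Conclusions}

For every measurement matrix, and almost all measurements and starting points, SAF converges to a local minimizer of the amplitude loss. With independent sampling, its last iterate attains the optimal exponent $1/2$. With the cyclic and reshuffled orders used in PIE, the exponent rises to $1$. The constants in our rates depend on the problem and are not explicit, and the minimizer need not be global. Explicit constants for STFT matrices and an extension to an unknown probe remain open.

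\end{document}
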